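# Fair Division with XOS and Subadditive Social Impact: When Social Awareness Makes the Price of EF1 Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair division with social impact, each agent has a valuation and a second function that measures what society gains from her bundle. A *socially aware* agent does not complain about a bundle whose owner generates strictly more impact with it than she would. For such agents, envy-freeness up to one good (EF1) is known to be compatible with maximum impact when all functions are additive. Under diminishing social returns this compatibility fails. We prove that, in two broad settings, only a constant factor is lost.

First, for additive valuations and XOS impact functions, some *partial* allocation is EF1 for socially aware agents and achieves 1/28 of the optimal impact. For submodular impact, 1/128 can be achieved in polynomial time. Second, for arbitrary monotone valuations and subadditive impact functions, some *complete* allocation achieves 1/8 of the optimum and is EF1 for *strongly* socially aware agents, who also excuse an owner that outperforms them on a part of the bundle. In particular, if all agents have the same subadditive impact function, ordinary EF1 costs at most a factor of 8. In contrast, each of the three relaxations of social awareness proposed by Deligkas et al. forces a loss polynomial in the number of agents, already for additive impact.

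## 1 Introduction

A county has three machines for its two clinics: a new X-ray machine, a new ultrasound scanner, and an old unit that does both jobs. The county measures the impact of a clinic by the number of services it can offer. The best plan gives both new machines to one clinic and the old unit to the other, for a total impact of four. The clinics, however, care only about new machines, so this plan is not even envy-free up to one good (EF1). Every EF1 plan has impact at most three.

Flammini, Greco, and Varricchio (2025) introduced a model for such conflicts. They showed that with $n$ agents, EF1 can cost a factor of $n$ in social impact. They also showed that the cost disappears if the agents are *socially aware*, that is, if they excuse an owner who generates strictly more impact with her bundle than they would. Deligkas, Eiben, Goldsmith, Knop, and Schierreich (2026) extended this positive result to further fairness notions and proved that it breaks under three relaxations of awareness. They asked what can be achieved when the impact need not be exactly maximum, and whether other definitions of awareness are useful.

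Both papers assume that impact is additive, and their positive results depend on it. Under additivity, every good has a fixed set of best recipients, and it suffices to run a classical algorithm while respecting these sets. Yet social benefit often has diminishing returns: a clinic that already offers X-rays gains little from a second machine. The best recipient of a good then depends on the rest of the allocation. Our example shows that the known guarantee fails in this case, since the two clinics have the same impact function and awareness excuses nothing.

This leaves a basic question. Is the power of social awareness an artifact of additivity, or does it still prevent a loss that grows with the number of agents?

### 1.1 Our Contribution

We measure the loss by the *price of fairness*, the worst-case ratio between the optimal impact and the best impact of a fair allocation. Table 1 lists our bounds.

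| Fairness | Valuations | Impact functions | Allocations | Price | Result |
|---|---|---|---|---|---|
| SA-EF1 | additive | XOS | partial | in $[2-\frac1n,\,28]$ | Thm. 1, Prop. 1 |
| SSA-EF1 | monotone | subadditive | complete | in $[2-\frac1n,\,8]$ | Thm. 3, Prop. 1 |
| SA-EF1 | monotone | multiples of one subadditive function | complete | in $[2-\frac1n,\,8]$ | Cor. 2, Prop. 1 |
| EF1 | monotone | one common subadditive function | complete | in $[2-\frac1n,\,8]$ | Cor. 2, Prop. 1 |
| SA-EF1, one agent unaware | additive | additive | either | $\ge n$ | Thm. 4 |
| $\alpha$-SA-EF1 | additive | additive | either | $\ge(1-\alpha)n$ | Thm. 4 |
| WSA-EF1 | additive | additive | either | $\ge\sqrt n/2$ | Thm. 4 |

*Table 1. The price of fairness. SA, SSA, and WSA refer to socially aware, strongly socially aware, and weakly socially aware agents.*

Our first result uses the original definition of awareness. Suppose that valuations are additive, that each agent has her own XOS impact function, and that goods may be left unallocated. Then some SA-EF1 allocation has at least 1/28 of the optimal impact (Theorem 1). Fairness is exact, and no relation between valuations and impact is assumed. We also give a polynomial-time version with a smaller constant (Theorem 2). For submodular impact, it yields a deterministic constant-factor approximation from value queries (Corollary 1).

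Our second result allocates every good and allows arbitrary monotone valuations and subadditive impact functions. In exchange, it asks more of the agents. A *strongly* socially aware agent complains only if she matches the owner's impact on every part of the bundle. For such agents, 1/8 of the optimum is always achievable (Theorem 3). The two kinds of awareness coincide when the impact functions are multiples of each other. When they are identical, we obtain a statement that involves no awareness at all: for every monotone subadditive $s$, some complete EF1 allocation maximizes $\sum_i s(A_i)$ up to a factor of 8, whatever the agents' monotone valuations are (Corollary 2).

Finally, we show that constant guarantees do not survive complementarities in the impact (Proposition 1), any of the three relaxations of awareness (Theorem 4), or the strengthening of EF1 to EFX (Proposition 2).

### 1.2 Related Work

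The two papers discussed above are the closest to ours. Bu et al. (2023) also maximize an allocator's additive objective subject to EF1, and Barman et al. (2024) seek fairness with respect to both subjective and market values. We know of no earlier constant bound on the price of EF1 for general XOS or subadditive social impact.

Much more is known when the objective is built from the agents' own valuations. The price of EF1 for normalized utilitarian welfare is $\Theta(\sqrt n)$ (Bei et al. 2021; Barman, Bhaskar, and Shah 2020). A constant fraction of the Nash welfare can be retained (Caragiannis, Gravin, and Huang 2019; Barman and Suzuki 2024), while EF1 and Pareto optimality are incompatible for submodular valuations (Mackenzie and Suzuki 2026). Our objective is unrelated to the valuations, so even a Pareto improvement for the agents may destroy it.

We use several known tools. Envy-cycle elimination is due to Lipton et al. (2004). Exchanging a bundle for a minimal envied set of unallocated goods is due to Chaudhury et al. (2021). Barman et al. (2023) adapted this exchange to budget-type constraints, for which Hu, Mei, and Zhang (2026) and Lim and Teh (2026) recently obtained exact EF1 in polynomial time. The feasible sets in those works are closed under taking subsets, and ours are not. Pricing goods at half their contribution to a reference allocation comes from Feldman, Gravin, and Lucier (2015), and our auction follows the style of Garg and Kapoor (2006).

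## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has a *valuation* $v_i\colon2^M\to\mathbb N_0$ and a *social impact function* $s_i\colon2^M\to\mathbb R_{\ge0}$. All these functions are monotone and vanish on $\emptyset$. We write $S+g$ and $S-g$ for adding and removing a good. For weights $p$ on the goods, we write $p(S)=\sum_{g\in S}p_g$.

A function $s$ is *subadditive* if $s(S\cup T)\le s(S)+s(T)$ for all $S,T$. It is *submodular* if $s(S\cup T)+s(S\cap T)\le s(S)+s(T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions. An XOS function has *supporting weights* at every set $S$: these are weights $p\ge0$ with $p(S)=s(S)$ and $p(T)\le s(T)$ for all $T\subseteq S$. Submodular functions are XOS, and XOS functions are subadditive. For a submodular function, the marginal contributions along any ordering of $S$ are supporting weights (Lehmann, Lehmann, and Nisan 2006).

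An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a tuple of disjoint bundles. It is *complete* if the bundles cover $M$. **Allocations may be partial unless we call them complete.** The impact of $\mathcal A$ is $\operatorname{SI}(\mathcal A)=\sum_i s_i(A_i)$, and $\mathrm{OPT}$ is its maximum over all allocations. An allocation that attains $\mathrm{OPT}$ is *social impact maximizing* (SIM).

### 2.1 Solution Concepts

In an allocation $\mathcal A$, agent $i$ *EF1-envies* a set $S$ if $S\ne\emptyset$ and $v_i(S-g)>v_i(A_i)$ for every $g\in S$. The allocation is *EF1* if no agent EF1-envies any bundle (Lipton et al. 2004; Budish 2011).

**Definition 1** (Flammini et al. 2025). An allocation is *SA-EF1* if, for all $i,j$ with $s_i(A_j)\ge s_j(A_j)$, agent $i$ does not EF1-envy $A_j$.

There is a second way to say that $i$ could replace $j$. Agent $i$ *dominates* $j$ on $S$, written $i\succeq_S j$, if $s_i(T)\ge s_j(T)$ for every $T\subseteq S$. This relation is reflexive and transitive, and it passes from $S$ to its subsets.

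**Definition 2.** An allocation is *EF1 with strongly socially aware agents* (SSA-EF1) if, for all $i,j$ with $i\succeq_{A_j}j$, agent $i$ does not EF1-envy $A_j$.

Every SA-EF1 allocation is SSA-EF1. The converse holds in the setting of the earlier positive results, and in one more case.

**Observation 1.** *SA-EF1 and SSA-EF1 are equivalent (a) for SIM allocations under additive impact, and (b) for all allocations if $s_i=c_i\cdot s$ for a common function $s$ and constants $c_i\ge0$. If all impact functions are equal, both notions are equivalent to EF1.*

*Proof.* Suppose that $s_i(A_j)\ge s_j(A_j)$. In case (a), every $g\in A_j$ has $s_i(\{g\})\le s_j(\{g\})$, so all these inequalities are equalities. In case (b), either $c_i\ge c_j$ or $s$ vanishes on all subsets of $A_j$. In both cases $i\succeq_{A_j}j$. The last claim is immediate. ∎

The *price* of a fairness notion on a class of $n$-agent instances is the supremum, over the class, of $\mathrm{OPT}$ divided by the largest impact of a fair allocation. Two small instances show what we can hope for.

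**Proposition 1.** *Even with identical additive valuations and identical impact functions, the price of SA-EF1 and of SSA-EF1 is at least $2-1/n$ for XOS impact, and it is unbounded for monotone impact.*

*Proof.* By Observation 1, we may consider EF1. Take a set $Z$ of $n$ goods of value 1 and $n-1$ further goods of value 0. The function $s(S)=\max\{|S\cap Z|,\min\{1,|S|\}\}$ is XOS. Giving $Z$ to one agent and one good to each other agent yields impact $2n-1$. If a bundle of an EF1 allocation contained two goods of $Z$, every other bundle would need one, which is impossible. So EF1 allocations have impact at most $n$.

For the second claim, take two goods of value 1, and let only the set of both goods have positive impact. ∎

**Remark 1.** In our positive results we assume that adding a good strictly increases every valuation. This loses no generality. Replacing $v_i(S)$ by $(m+1)v_i(S)+|S|$ preserves additivity and every strict preference, so an allocation that is fair after the replacement was fair before it.

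## 3 Socially Aware Agents

In this section, valuations are additive and impact functions are XOS. The main difficulty is that the set of agents who may complain about a bundle can grow when we add a good, when we remove a good, and when we change the owner. We first remove the dependence on the owner by comparing everybody with a common benchmark.

Fix *prices* $\mu_g\ge0$ for the goods. No money changes hands; a price is an amount of impact that the owner must deliver. Agent $i$ *covers* a set $S$ if $s_i(S)\ge\mu(S)$. A set $S$ is *safe* for an allocation $\mathcal A$ if no agent who covers $S$ EF1-envies it. An allocation is *admissible* if every agent covers her own bundle and every bundle is safe. The empty allocation is admissible, and a safe set stays safe when the agents' utilities increase. We write $\mu(\mathcal A)=\sum_i\mu(A_i)$.

**Lemma 1.** *Every admissible allocation $\mathcal A$ is SA-EF1 and satisfies $\operatorname{SI}(\mathcal A)\ge\mu(\mathcal A)$.*

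*Proof.* If $s_i(A_j)\ge s_j(A_j)$, then $i$ covers $A_j$ because $j$ does. Since $A_j$ is safe, $i$ does not EF1-envy it. The inequality is the sum of the inequalities $s_i(A_i)\ge\mu(A_i)$. ∎

An agent who covers a set need not cover its subsets. However, EF1-envy survives the removal of *every* good, so one good that can be removed without losing coverage is all we need. XOS functions provide it.

**Lemma 2.** *If agent $i$ covers a nonempty set $S$, then she covers $S-g$ for some $g\in S$.*

*Proof.* Let $p$ be supporting weights of $s_i$ at $S$. The numbers $p_g-\mu_g$, for $g\in S$, have a nonnegative sum. Remove a good $g$ for which this number is smallest. If it is nonpositive, the sum does not decrease, and otherwise all remaining terms are positive. Hence $s_i(S-g)\ge p(S-g)\ge\mu(S-g)$. ∎

It remains to choose prices for which some admissible allocation is expensive. Prices that depend only on impact are not enough for our argument, because agents could be content with cheap bundles of goods they like. We therefore let the agents bid up such goods, with budgets proportional to their impact in a reference allocation. The next lemma says that if every agent is content with respect to the goods outside a set $X$, then either their bundles or $X$ must be expensive.

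**Lemma 3.** *Let $\mathcal O$ be an allocation with $W=\operatorname{SI}(\mathcal O)>0$, and let $0<\varepsilon<1$. There are prices $\mu$ and, for every $X\subseteq M$ and $j\in N$, a set $S_j(X)\subseteq M\setminus X$ covered by $j$, with the following property. If an allocation $\mathcal A$ satisfies $v_j(S_j(X))\le(1+\varepsilon)v_j(A_j)$ for all $j$, then*
$$3(1+\varepsilon)^2\mu(\mathcal A)+4\mu(X)\ \ge\ \left(\tfrac14-2\varepsilon\right)W.\tag{1}$$
*For fixed rational $\varepsilon$, the prices and each set $S_j(X)$ can be computed in polynomial time from the valuations and rational supporting weights of each $s_j$ at $O_j$.*

*Proof.* Let $p$ consist of supporting weights of $s_j$ on each $O_j$, with $p_g=0$ for goods that $\mathcal O$ leaves unallocated. Then $p(M)=W$. Agent $j$ has the budget $b_j=s_j(O_j)/8$. A good $g$ is *cheap for $j$* if its current price satisfies $\mu_g<b_j$.

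**The auction.** Start with $\mu_g=p_g/2+\varepsilon W/m$ and with empty sets $B_1,\dots,B_n$. While some agent $j$ has $\mu(B_j)<b_j$ and some good is cheap for her, she chooses a good $g$ that maximizes $v_j(\{g\})/\mu_g$ among all goods cheap for her. The good may belong to any of the sets, including $B_j$. We move $g$ to $B_j$ and multiply its price by $1+\varepsilon$.

A price starts at no less than $\varepsilon W/m$ and is raised only while it is below $W$. So the auction ends after $O(m\varepsilon^{-1}\log(2m/\varepsilon))$ steps. Let $B=\bigcup_jB_j$. At the end, the following hold.

- **(P1)** Every good has $\mu_g\ge p_g/2$, and the goods outside $B$ have their initial prices.
- **(P2)** Every $g\in B_j$ has $\mu_g\le(1+\varepsilon)b_j$, and $\mu(B_j)\le(2+\varepsilon)b_j$.
- **(P3)** If $g\in B_j$ and $h$ is cheap for $j$, then $v_j(\{h\})/\mu_h\le(1+\varepsilon)v_j(\{g\})/\mu_g$.
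- **(P4)** If some good is cheap for $j$, then $\mu(B_j)\ge b_j$.

Properties (P1) and (P4) are immediate. Property (P2) holds after each step of $j$, and the steps of other agents can only remove goods from $B_j$. For (P3), consider the last time $g$ was chosen. It was chosen by $j$ at the price $\mu_g/(1+\varepsilon)$. At that time $h$ cost at most $\mu_h$, so it was cheap for $j$ and could have been chosen instead.

**The sets.** Fix $X$, and let
$$L_j=\{g\in O_j\setminus X: p_g\ge\mu_g\},\qquad \sigma_j=p(L_j)-\mu(L_j).$$
By (P1), $0\le\sigma_j\le4b_j$. Agent $j$ can use this surplus to cover goods she likes. Let $T_j$ be an inclusion-maximal subset of $B_j\setminus X$ with $\mu(T_j)\le\sigma_j$, and put $S_j(X)=L_j\cup T_j$. She covers this set because
$$s_j(S_j(X))\ge p(L_j)=\mu(L_j)+\sigma_j\ge\mu(S_j(X)).$$

**One agent.** Let $\mathcal A$ be as in the statement, and put $d_j=(\sigma_j-(1+\varepsilon)b_j)/3$. Note that $d_j\le b_j$. We claim that
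$$(1+\varepsilon)^2\mu(A_j)+\mu(B_j\cap X)\ \ge\ d_j.\tag{2}$$
We may assume $d_j>0$. Then $L_j\neq\emptyset$, so $v_j(S_j(X))>0$ by Remark 1, and hence $A_j\ne\emptyset$. If $A_j$ contains a good that is not cheap for $j$, then $\mu(A_j)\ge b_j$ and (2) holds.

Otherwise, let $\rho=\max_{h\in A_j}v_j(\{h\})/\mu_h>0$. By (P3) and the assumption on $\mathcal A$,
$$\rho\,\mu(T_j)\le(1+\varepsilon)v_j(T_j)\le(1+\varepsilon)^2v_j(A_j)\le(1+\varepsilon)^2\rho\,\mu(A_j).$$
So the left side of (2) is at least $\mu(T_j)+\mu(B_j\cap X)$. If $T_j=B_j\setminus X$, this equals $\mu(B_j)$, which is at least $b_j$ by (P4). If not, the maximality of $T_j$ and (P2) give $\mu(T_j)>\sigma_j-(1+\varepsilon)b_j=3d_j$. This proves (2).

**All agents.** We have $\sum_j\sigma_j=\sum_{g\notin X}\max\{0,p_g-\mu_g\}$. The term of a good outside $B$ is at least $p_g/2-\varepsilon W/m$. The term of a good in $B$ is at least $(p_g-\mu_g)/2$. Using (P1) and (P2), we get
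$$\sum_j\sigma_j\ \ge\ \frac{W-p(X)}2-\frac{\mu(B)}2-\varepsilon W\ \ge\ \frac W2-\mu(X)-\frac{(2+\varepsilon)W}{16}-\varepsilon W.$$
Now sum (2) over all agents and multiply by 3. Since the sets $B_j$ are disjoint,
$$3(1+\varepsilon)^2\mu(\mathcal A)+3\mu(X)\ \ge\ \sum_j\sigma_j-\frac{(1+\varepsilon)W}8\ \ge\ \frac W4-\frac{19}{16}\varepsilon W-\mu(X).$$
This implies (1). ∎

Our first main result now follows by choosing an extremal admissible allocation.

**Theorem 1.** *If the valuations are additive and the impact functions are XOS, there is a (possibly partial) SA-EF1 allocation with impact at least $\mathrm{OPT}/28$.*

*Proof.* Assume $\mathrm{OPT}>0$, and apply Lemma 3 to a SIM allocation. Let $\mathcal A$ be an admissible allocation that maximizes $\sum_iv_i(A_i)$, and let $X=\bigcup_iA_i$.

Suppose that there are a set $S\subseteq M\setminus X$ and an agent $k$ who covers $S$ and has $v_k(S)>v_k(A_k)$. Choose such a pair with $|S|$ minimum. By Lemma 2, every agent $i$ who covers $S$ also covers some $S-g$, and minimality gives $v_i(S-g)\le v_i(A_i)$. So $S$ is safe. Replacing $A_k$ by $S$ gives an admissible allocation of larger total value, a contradiction.

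In particular, $v_j(S_j(X))\le v_j(A_j)$ for all $j$. Since $\mu(X)=\mu(\mathcal A)$, Lemma 1 and (1) show that $\mathcal A$ is SA-EF1 and
$$\operatorname{SI}(\mathcal A)\ \ge\ \frac{1/4-2\varepsilon}{3(1+\varepsilon)^2+4}\,\mathrm{OPT}.$$
There are finitely many allocations, so letting $\varepsilon$ tend to 0 finishes the proof. ∎

This proof suggests a local search, but its improvements may be tiny. Ignoring tiny improvements would give only approximate fairness. To keep fairness exact, we collect a batch of disjoint candidate sets. Either one of them yields a substantial improvement, or the whole batch can be matched to distinct agents, in which case we can stop.

**Theorem 2.** *Let the valuations be additive, and let the impact functions be rational-valued XOS functions given by value oracles. Given any allocation $\mathcal O$ and rational supporting weights of each $s_j$ at $O_j$, one can compute in polynomial time a (possibly partial) SA-EF1 allocation with impact at least $\operatorname{SI}(\mathcal O)/64$.*

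*Proof.* Assume $W=\operatorname{SI}(\mathcal O)>0$. Apply Lemma 3 with $\varepsilon=1/200$, and let $\delta=\min\{\varepsilon,1/m\}$. The algorithm works in phases. Each phase starts from an admissible allocation $\mathcal A$, which is empty in the first phase.

Throughout a phase, we call a set $S$ *claimed* if some agent $k$ covers $S$ and has $v_k(S)>(1+\delta)v_k(A_k)$. Every unclaimed set $T$ is safe for $\mathcal A$. Indeed, if $k$ covers $T\ne\emptyset$ and $g$ is her most valuable good in $T$, then
$$v_k(T-g)\le(1-1/m)(1+\delta)v_k(A_k)\le v_k(A_k).$$

**Step 1: building a batch.** Start with $X=\bigcup_iA_i$ and $\mathcal B=\emptyset$. While some $j$ has $v_j(S_j(X))>(1+\varepsilon)v_j(A_j)$, do the following. The set $S_j(X)$ is claimed. Remove goods from it one at a time, keeping it claimed, until we reach a claimed set $S$ such that no set $S-g$ with $g\in S$ is claimed. Add $S$ to $\mathcal B$, and add its goods to $X$.

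Claimed sets are nonempty, so there are at most $m$ iterations. The members of $\mathcal B$ are disjoint from each other and from the bundles of $\mathcal A$. At the end, (1) holds with
$$\mu(X)=\mu(\mathcal A)+\sum_{S\in\mathcal B}\mu(S).$$

**Step 2: small improvements.** Start with $\mathcal A'=\mathcal A$. Call $S\in\mathcal B$ *used* if it meets a bundle of the current allocation $\mathcal A'$. While some unused $S\in\mathcal B$ is not safe for $\mathcal A'$, take an agent $k$ who covers and EF1-envies $S$. By Lemma 2, she covers some $S-g$. Replace $A'_k$ by $S-g$.

This strictly increases her utility. The set $S-g$ is unclaimed, so it is safe for $\mathcal A$ and hence for $\mathcal A'$. Thus $\mathcal A'$ remains admissible. Since $S-g$ is unclaimed, we also maintain $v_k(A'_k)\le(1+\delta)v_k(A_k)$ for all $k$. There are at most $m$ sets of the form $S-g$ with $g\in S\in\mathcal B$, and no agent receives the same one twice. So this step has at most $nm$ iterations.

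**Step 3: progress or termination.** Suppose that some $S\in\mathcal B$ is unused. Then it is safe for $\mathcal A'$. Since it is claimed, some agent $k$ covers it and has $v_k(S)>(1+\delta)v_k(A_k)\ge v_k(A'_k)$. Replace $A'_k$ by $S$, and start the next phase from the resulting admissible allocation. No utility has decreased during the phase, and one has become positive or has grown by a factor of at least $1+\delta$. Utilities are integers bounded by $V=\max_iv_i(M)$, so there are $O(n\delta^{-1}\log(2V))$ phases.

Otherwise, every $S\in\mathcal B$ has the form $A'_k+g_k$ for an agent $k$ who covers $S$, and different sets correspond to different agents. Let $\mathcal A''$ give each of these agents the single good $g_k$, and nothing to the others. It is EF1, as no bundle has two goods. By subadditivity,
$$\sum_{S\in\mathcal B}\mu(S)\le\operatorname{SI}(\mathcal A')+\operatorname{SI}(\mathcal A'').$$
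All of $\mathcal A,\mathcal A',\mathcal A''$ are SA-EF1. We return the one with the largest impact $I$. Then $\mu(\mathcal A)\le I$ and $\mu(X)\le3I$, so (1) gives $15.1\,I\ge0.24\,W$. Hence $I\ge W/64$. ∎

For submodular functions, the greedy algorithm finds an allocation with impact at least $\mathrm{OPT}/2$ using value queries (Lehmann et al. 2006), and marginal contributions provide the supporting weights.

**Corollary 1.** *For additive valuations and rational-valued submodular impact functions given by value oracles, a (possibly partial) SA-EF1 allocation with impact at least $\mathrm{OPT}/128$ can be computed in deterministic polynomial time.*

## 4 Strongly Socially Aware Agents

We now allow monotone valuations and subadditive impact functions. Neither the auction nor Lemma 2 is available, so we use a different argument. We begin by showing that, under strong awareness, completeness costs nothing.

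**Lemma 4.** *For every SSA-EF1 allocation there is a complete SSA-EF1 allocation with at least the same impact.*

*Proof.* Draw an arc from $i$ to $j$ if $i\succeq_{A_j}j$ and $v_i(A_j)>v_i(A_i)$. If there is a cycle, give every agent on it the bundle she points to. Each moved bundle goes to an agent who dominates its previous owner on it. Thus the impact does not decrease, and by transitivity, whoever dominates the new owner also dominated the old one. No utility decreases, so the allocation remains SSA-EF1. The total value increases, so eventually the graph is acyclic.

If a good $g$ is unallocated, give it to an agent $j$ with no incoming arc. Every $i\succeq_{A_j+g}j$ also satisfies $i\succeq_{A_j}j$, so $v_i(A_j)\le v_i(A_i)$. Hence SSA-EF1 is preserved, and the impact does not decrease. Repeat until all goods are allocated. ∎

Let $u=(u_i)_{i\in N}$ be a vector of nonnegative *thresholds*. A pair $(k,S)$ is *$u$-safe* if $S=\emptyset$ or if every $i\succeq_Sk$ has $v_i(S-g)\le u_i$ for some $g\in S$. Raising thresholds preserves this property. An allocation is SSA-EF1 if, for every $k$, the pair $(k,A_k)$ is $u$-safe and $v_k(A_k)\ge u_k$.

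Call a set $T$ *$j$-wanted* if some $k\succeq_Tj$ has $v_k(T)>u_k$.

**Lemma 5.** *Let $L\subseteq R$, where $R$ is $j$-wanted and $L$ is not. Then there are a set $T$ with $L\subseteq T\subseteq R$ and an agent $k\succeq_Tj$ such that $v_k(T)>u_k$ and $(k,T)$ is $u$-safe.*

*Proof.* Add the goods of $R\setminus L$ to $L$ one at a time. Let $T$ be the first $j$-wanted set, let $k$ be an agent witnessing this, and let $g$ be the last good added. If $i\succeq_Tk$, then $i\succeq_{T-g}j$. Since $T-g$ is not $j$-wanted, $v_i(T-g)\le u_i$. ∎

The plan is as follows. We cut pieces off the bundles of a SIM allocation until the remainders are no longer wanted. By subadditivity, either the pieces or the remainders carry a large impact. A remainder may be worth too little to its owner, so it has to be topped up, and another agent may take it during the top-up. To protect the owner from this, we let every agent hold *two* acceptable sets. She uses one for the top-up and keeps the other.

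**Theorem 3.** *If the valuations are monotone and the impact functions are subadditive, there is a complete SSA-EF1 allocation with impact at least $\mathrm{OPT}/8$.*

*Proof.* By Lemma 4, a partial allocation suffices. Let $\mathcal O$ be a SIM allocation.

**The pieces.** Consider systems of $2n$ pairwise disjoint sets $D_k^1,D_k^2$, for $k\in N$, with thresholds $u_k=\min\{v_k(D_k^1),v_k(D_k^2)\}$. Call a system *valid* if, for every $k$ and each $D\in\{D_k^1,D_k^2\}$, the pair $(k,D)$ is $u$-safe and there is an agent $j$ with $D\subseteq O_j$ and $k\succeq_Dj$. The system of empty sets is valid. Fix a valid system that maximizes $\sum_k(v_k(D_k^1)+v_k(D_k^2))$.

Let $L_j$ be the part of $O_j$ outside all these sets, and let $\ell_j=s_j(L_j)$. Then $L_j$ is not $j$-wanted. Otherwise, apply Lemma 5 to $\emptyset\subseteq L_j$ and replace the less valuable set of the resulting agent $k$ by $T$. No threshold decreases, so we obtain a valid system of larger value.

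Both $\mathcal D^1=(D_k^1)_{k}$ and $\mathcal D^2=(D_k^2)_{k}$ are SSA-EF1 allocations. The set $O_j$ is partitioned into $L_j$ and pieces held by agents who dominate $j$ on them. Subadditivity therefore gives
$$\mathrm{OPT}\le\operatorname{SI}(\mathcal D^1)+\operatorname{SI}(\mathcal D^2)+\sum_j\ell_j.\tag{3}$$
It remains to find an SSA-EF1 allocation with impact at least $\frac16\sum_j\ell_j$.

**The stacks.** A set that was topped up may later be used to top up another set. We record this with stacks of *lots*. Each lot has a *content*, which is a set of goods, and a numerical *level*. Every agent has two *tickets*, each placed on a lot, and no lot carries more than one ticket. The threshold $u_k$ is the smaller of the values that $k$ assigns to the contents of her two lots.

Initially there are $2n$ stacks with one lot each. The lot with content $D_k^r$ has level 0 and carries a ticket of $k$, so the thresholds are the same as above. For every $j$ with $\ell_j>0$, a further lot $\lambda_j$ of level $\ell_j$ may be present or absent. We maintain four invariants.

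- **(I1)** If $\lambda_j$ is present, it lies directly on a lot of level at most $\ell_j/2$. Its content is contained in the union of $L_j$ and the content of that lot.
- **(I2)** If a lot with content $S$ carries a ticket of $k$, then $(k,S)$ is $u$-safe and $s_k(S)$ is at least the level of the lot.
- **(I3)** If a lot carries a ticket of $k$ and is not on top of its stack, the lot directly above it is $\lambda_k$.
- **(I4)** Every top lot carries a ticket.

**A move.** Suppose that $\ell_j>0$, that $\lambda_j$ is absent, and that one of the two lots of $j$ has level at most $\ell_j/2$. By (I3), this lot is on top. By (I1), its content $S$ is disjoint from the nonempty set $L_j$. Remark 1 gives $v_j(L_j\cup S)>v_j(S)\ge u_j$, so $L_j\cup S$ is $j$-wanted. Thresholds will never decrease, so $L_j$ is still not $j$-wanted.

Apply Lemma 5 to $L_j\subseteq L_j\cup S$ to obtain a set $T$ and an agent $k$, possibly equal to $j$. Put $\lambda_j$, with content $T$, on top of the chosen lot. Move the ticket of $k$ from her less valuable lot to $\lambda_j$. Finally, delete top lots without a ticket as long as there are any. A stack may disappear in this way.

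Since $v_k(T)>u_k$, no threshold decreases. Invariant (I2) is preserved because $(k,T)$ is $u$-safe and $s_k(T)\ge s_j(T)\ge\ell_j$. The only lot that is newly covered is a lot of $j$, and it is covered by $\lambda_j$, so (I3) is preserved. Invariants (I1) and (I4) hold by construction. The sum, over all tickets, of the owner's value for the content of the lot strictly increases. Hence after finitely many moves no move is possible.

**The allocation.** By (I3), at most one ticket of each agent is not on a top lot. Among the top lots carrying a ticket of $k$, choose one of maximum level. Let $h_k$ be its level and $A_k$ its content. By (I1), lots in different stacks have disjoint contents. So $\mathcal A$ is an allocation, and by (I2) it is SSA-EF1 with $\operatorname{SI}(\mathcal A)\ge\sum_kh_k$.

By (I1), the levels in a stack sum to at most twice its top level. By (I4), each stack is topped by a ticket, and every agent has two tickets. Thus
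$$\sum_{j:\ \lambda_j\text{ present}}\ell_j\le4\sum_kh_k.$$
If $\ell_j>0$ and $\lambda_j$ is absent, then $h_j>\ell_j/2$, because no move is possible. Altogether $\sum_j\ell_j\le6\operatorname{SI}(\mathcal A)$. By (3), one of $\mathcal D^1$, $\mathcal D^2$, and $\mathcal A$ has impact at least $\mathrm{OPT}/8$. ∎

Observation 1 translates the theorem to the established fairness notions.

**Corollary 2.** *Let the valuations be monotone, and let $s$ be monotone and subadditive. If $s_i=c_i\cdot s$ for constants $c_i\ge0$, some complete SA-EF1 allocation has impact at least $\mathrm{OPT}/8$. If $s_i=s$ for all $i$, some complete EF1 allocation has impact at least $\mathrm{OPT}/8$.*

## 5 Limited Social Awareness

Deligkas et al. (2026) limit awareness in three ways.

1. One agent is *unaware* and must not EF1-envy any bundle. The others are socially aware.
2. In an *$\alpha$-SA-EF1* allocation, where $0\le\alpha<1$, agent $i$ may EF1-envy $A_j$ only if $s_i(A_j)<\alpha\,s_j(A_j)$.
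3. In a *WSA-EF1* allocation, agent $i$ may EF1-envy $A_j$ only if $v_i(A_j)\,s_i(A_j)\le v_i(A_i)\,s_j(A_j)$.

They prove that each of these is incompatible with exact optimality. So are diminishing returns, and one might hope that limited awareness likewise costs only a constant factor. It does not.

**Theorem 4.** *For additive valuations and additive impact, and even if partial allocations are allowed, the price of fairness is at least $n$ with one unaware agent, at least $(1-\alpha)n$ for $\alpha$-SA-EF1, and at least $\sqrt n/2$ for WSA-EF1.*

*Proof.* In all three instances, $v_i(S)=|S|$ and $s_i(S)=c_i|S|$. Consider a fair allocation and write $x_i=|A_i|$. Each bound follows by letting $m$ tend to infinity.

**One unaware agent.** Let $c_1=1$, let $c_i=0$ for $i\ge2$, and let agent 2 be unaware. Then $x_2\ge x_1-1$. Everybody matches the impact of agent 2, so $x_i\ge x_2-1\ge x_1-2$ for all $i$. Hence the impact is $x_1\le m/n+2$, while $\mathrm{OPT}=m$.

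**$\alpha$-SA-EF1.** Let $c_1=1$ and $c_{i+1}=\alpha c_i$. Agent $i+1$ never excuses agent $i$, so $x_{i+1}\ge x_i-1$. Thus $x_i+i$ is nondecreasing in $i$, while $c_i$ is nonincreasing. By Chebyshev's sum inequality, the impact is at most
$$\sum_ic_i(x_i+i)\le\frac1n\Big(\sum_ic_i\Big)\Big(\sum_i(x_i+i)\Big)\le\frac{m+n^2}{(1-\alpha)n}.$$
Again $\mathrm{OPT}=m$.

**WSA-EF1.** Let $c_1=\sqrt n$ and $c_i=1$ for $i\ge2$. Every $i\ge2$ satisfies $x_i\ge x_1-1$ or $x_1^2\le\sqrt n\,x_ix_1$. So $x_i\ge x_1/\sqrt n-1$ for all $i$, and summing gives $\sqrt n\,x_1\le m+n$. The impact is at most $2m+n$, while $\mathrm{OPT}=\sqrt n\,m$. ∎

Keeping full awareness and strengthening the fairness notion has a similar effect. Following the definition of EFX (Caragiannis et al. 2019), call an allocation *SA-EFX* if $s_i(A_j)\ge s_j(A_j)$ implies $v_i(A_i)\ge v_i(A_j-g)$ for *every* $g\in A_j$. The next proof uses the known structure of EFX under lexicographic preferences (Hosseini et al. 2021).

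**Proposition 2.** *The price of SA-EFX is at least $n$, even for identical additive valuations, identical submodular impact functions, and partial allocations.*

*Proof.* Take $nq$ goods with values $2^1,\dots,2^{nq}$, and let $s(S)=\min\{|S|,q\}$. Then $\mathrm{OPT}=nq$. Suppose that two bundles each contain at least two goods. The most valuable good in their union is worth more than the whole bundle that does not contain it, which violates SA-EFX. So the impact is at most $q+n-1$. Let $q$ tend to infinity. ∎

## 6 Discussion

The exact compatibility of fairness and social impact relies on additivity, but the protection that awareness gives against a loss growing with $n$ extends well beyond it. Our two main theorems make different assumptions, and the cases between them remain open.

**Complete Allocations.** Theorem 1 may leave goods unallocated, and we do not know whether this is necessary. The proof of Lemma 4 does not carry over to SA-EF1, because one additional good can reverse an impact comparison and expose envy that was previously excused. Is the price of complete SA-EF1 allocations constant for submodular impact?

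**Broader Classes.** Lemma 2 uses the XOS property, and the auction uses additive valuations. Can either assumption be dropped under the original definition of awareness? Theorem 3 needs neither, but it is only an existence result. A polynomial-time version of Corollary 2, starting from a given allocation, would be useful.

**Exact Prices.** The worst-case prices in Theorems 1 and 3 lie in $[2,28]$ and $[2,8]$, respectively. For weakly socially aware agents, we do not know whether $\sqrt n$ is the right order. If it is, weak awareness lies strictly between full awareness and none.
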